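# The Exact Space Overhead of Frequency Cap Sampling with Clipped Negative Updates and Long Keys

Claude

*Autonomous unpublished manuscript*

## Abstract

A weighted sample of $k$ keys, drawn from aggregated data, is the gold standard for estimating frequency statistics over segments. Cohen's capped Sample and Hold approaches this standard on unaggregated streams, losing a factor $e/(e-1)$ for frequency caps. She asked about other statistics, about negative updates, and about the limits of her approach.

We determine the optimal factor for every non-decreasing frequency function $f$, for one-pass algorithms on streams of unit increments and decrements that are clipped at zero. Accuracy is measured against a known bound $B$ on the statistic throughout the stream, and random hash functions are free. Suppose $k$ and $B/k$ are large, and the number $U$ of possible keys lies between a large power of $B$ and $2^B$. Then gold-standard inclusion probabilities require, and can be attained with,
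$$(\rho(f)+o(1))\,k\log_2U\ \text{ bits},$$
where $\rho(f)$ is the multiplicative distance from $f$ to the Bernstein functions. If that distance is infinite, no constant factor suffices. The lower bound makes no assumption on how an algorithm uses its memory.

For the cap $\min\{w,T\}$, the factor is exactly $1/(1-(1-1/T)^T)$, which tends to $e/(e-1)$. In this setting, therefore, the leading constant of capped Sample and Hold cannot be improved.

## 1 Introduction

An unaggregated stream consists of elements with keys from $\mathcal X=\{1,\dots,U\}$, where a key may occur many times. We allow two kinds of elements, which act on the frequency $w_x$ (initially $0$) as follows:
$$(x,+):\ w_x\gets w_x+1,\qquad\qquad (x,-):\ w_x\gets\max\{0,w_x-1\}.$$
This is the model of negative updates in [7, 10]. It suits sources that issue a removal without knowing whether there is anything to remove. A key is *active* when $w_x>0$.

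A query specifies a segment $H\subseteq\mathcal X$ and asks for
$$Q(f,H)=\sum_{x\in H}f(w_x).$$
Throughout, $f$ is a fixed non-decreasing function on the nonnegative integers with $f(0)=0<f(1)$. The main example is $\mathsf{cap}_T(w)=\min\{w,T\}$ for an integer $T\ge1$.

When absent keys can be removed, error relative to the final value of a statistic requires linear space [14]. Error is therefore measured against the peak value [9]. For an integer $B$, we call a stream *$B$-bounded* if $Q(f,\mathcal X)\le B$ and $\max_xw_x\le B$ after every element. The second condition only keeps counters short. Let $\tau=k/B$.

A *$k$-sampler* is a randomized one-pass algorithm that, on every $B$-bounded stream, outputs a set $S$ of at most $\sqrt U$ keys with
$$\Pr[x\in S]\ \ge\ \frac{\tau f(w_x)}{1+\tau f(w_x)}\qquad\text{for all }x. \tag{1}$$
The generous size limit is there to exclude trivial outputs such as $S=\mathcal X$.

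Condition (1) says precisely that the inverse probability estimate of $f(w_x)$ has variance at most $f(w_x)B/k$. This is the per-key bound behind the gold standard of [3]. On aggregated data it is met by keeping at most $k$ keys in expectation, which takes about $k\log U$ bits. (Logarithms are base 2.) We ask by what factor a streaming algorithm must exceed this.

### Contributions and Road Map

Let $\mathcal B$ be the set of functions
$$g(w)=\int_{[0,1]}(1+z+\dots+z^{w-1})\,d\nu(z), \tag{2}$$
where $\nu$ is a finite nonnegative measure. These are the Bernstein functions restricted to the integers, with $g(0)=0$. They include Distinct, Sum, $w^p$ for $0<p<1$, and $\ln(1+w)$. Define
$$\rho(f)=\inf\{C:\ f\le g\le Cf\text{ for some }g\in\mathcal B\}\ \in[1,\infty].$$

**Theorem 1.1.** *For every positive real $C\ne\rho(f)$ there is $c=c(f,C)$ such that the following holds whenever*
$$k\ge c,\qquad B\ge ck,\qquad B^c\le U\le2^B. \tag{3}$$
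*Algorithms know all parameters and have free access to a random oracle.*

*(a) If $C>\rho(f)$, there is a $k$-sampler with at most $Ck\log U$ bits of state. It outputs only active keys.*

*(b) If $C<\rho(f)$, every $k$-sampler has at least $Ck\log U$ bits of state. This remains true if the right side of (1) is lowered by $B^{-2}$, and (1) is required only on streams of length at most $U$ whose frequencies never exceed $c$.*

For caps, the constant is
$$\rho(\mathsf{cap}_T)=\frac1{1-(1-1/T)^T}.$$
Thus the factor $e/(e-1)$ in [3], which bounds the loss of one scheme, is asymptotically in $T$ the loss of the best possible algorithm in our setting. More generally, the overhead is $1$ exactly when $f\in\mathcal B$. It is finite exactly when $f$ is within a constant factor of a concave function.

The lower bound also applies to every one-pass summary that gives unbiased estimates with gold-standard variance. For that task, and large caps, we place the best constant between $1.58$ and $1.64$.

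Two restrictions deserve emphasis. First, negative updates are essential: without them, caps can be sampled with no overhead (Section 4). Our hard streams contain many decrements of inactive keys, so they are not strict turnstile streams. Second, $c$ comes from Ramsey's theorem and is very large.

Section 3 proves (a) by combining known constructions. Our main contribution is (b). Section 4 proves its analogue for *memoryless* schemes, which know nothing about a key that they do not hold. Section 5 constructs streams on which every algorithm behaves like a memoryless scheme and pays almost $\log U$ bits per held key. This reduction preserves the leading constant.

## 2 Preliminaries

Let $\rho_W(f)$ be defined like $\rho(f)$, with the inequalities required only for $1\le w\le W$. The following facts are proved in Appendix A.

**Lemma 2.1.** *We have $\rho(f)=\sup_W\rho_W(f)$, and the infimum defining $\rho(f)$ is attained when finite. Moreover, $\rho(\mathsf{cap}_T)=1/(1-(1-1/T)^T)$, and $\rho(f)\le e/(e-1)$ for every concave $f$.*

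Since members of $\mathcal B$ are concave, the lemma gives the two characterizations stated after Theorem 1.1.

We use Chernoff bounds, Farkas' lemma, and standard properties of entropy $\mathsf H$ and mutual information $\mathsf I$. We use Pinsker's inequality in the form $d_{TV}^2\le D_{KL}$.

We also use the finite Ramsey theorem: for all $r,t,n$ and all sufficiently large $J$, every $t$-coloring of the $r$-subsets of $\{1,\dots,J\}$ is constant on the $r$-subsets of some $n$-set. By iteration, one $n$-set can serve any fixed number of colorings.

## 3 Sample and Hold with negative updates

Let $g\in\mathcal B$ satisfy $f\le g\le\rho f$, where $\rho=\rho(f)<\infty$. Fix $0<\epsilon\le1$, and put $\tau'=(1+\epsilon)\tau$ and $M=\lceil(1+\epsilon)^2\rho k\rceil$.

We hash each key independently to $z_x\in[0,1]$ so that
$$\mathsf E[z_x^w]=e^{-\tau'g(w)}\qquad(w\ge1).$$
To obtain this distribution, take a Poisson process on $[0,1)$ with intensity $\tau'\,d\nu(z)/(1-z)$, and multiply the product of its points by $e^{-\tau'\nu(\{1\})}$. The identity follows from the exponential formula for Poisson processes. This way of realizing Bernstein functions comes from [5, 8, 15], and the treatment of decrements below comes from [7, 10].

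**Algorithm 1: Sample and Hold with at most $M$ counters**

```
Counters ← ∅
for each element with key x:
    if x is in Counters:
        add +1 or −1 to Counters[x], according to the sign
        if Counters[x] = 0: delete x
    else if the element is (x,+) and |Counters| < M:
        with probability 1 − z_x: Counters[x] ← 1
return the keys in Counters
```

### 3.1 Analysis

*Proof of Theorem 1.1(a).* View $w_x$ as the height of a stack. An increment pushes a unit, which is *marked* with probability $1-z_x$. The algorithm uses this mark as its coin. A decrement pops the top unit, if there is one.

If $x$ is cached with count $j$, then the $j$th unit from the top exists and is marked. In particular, cached keys are active.

At any fixed time, the stack of $x$ contains a mark with probability $1-e^{-\tau'g(w_x)}$, independently across keys. The expected number of such stacks is at most $(1+\epsilon)\rho k$. There are $M$ or more with probability at most $e^{-\epsilon^2k/3}$.

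Fix the randomness of $x$, and suppose its final stack contains a mark. When the lowest marked unit of that stack arrived, $x$ was not cached. It was admitted unless at least $M$ other stacks contained marks. Once admitted, it stayed to the end. With $y=\tau f(w_x)\le k$, the inequality $1-e^{-t}\ge t/(1+t)$ gives
$$\Pr[x\in S]\ge(1-e^{-\epsilon^2k/3})\frac{(1+\epsilon)y}{1+(1+\epsilon)y}\ge(1-e^{-\epsilon^2k/3})\Big(1+\frac\epsilon{3k}\Big)\frac y{1+y}.$$
This implies (1) for large $k$. The state has $M(\log U+\log B+O(1))$ bits. Take $\epsilon$ small and then $c$ large. ∎

For $\mathsf{cap}_T$, the optimal $g$ is a multiple of $T(1-(1-1/T)^w)$. This is the expected number of occupied buckets when $w$ elements choose among $T$ buckets. The discrete scheme $\mathrm{SH}_T$ of [3] samples a key when one of its occupied buckets hashes below a threshold. For small thresholds it therefore realizes this optimal $g$, up to a factor tending to $1$.

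### 3.2 Estimation

**Corollary 3.1.** *Under (3), the lower bound of Theorem 1.1(b) holds for every one-pass algorithm that, on $B$-bounded streams, gives for each segment $H$ an unbiased estimate of $Q(f,H)$ with variance at most $Q(f,H)B/k$.*

*Proof.* Output the keys whose singleton estimate is nonzero. Almost surely these are active, so there are at most $B/f(1)\le\sqrt U$ of them. By Cauchy–Schwarz,
$$f(w_x)^2\le\Pr[x\in S]\,\big(f(w_x)^2+f(w_x)/\tau\big),$$
which is (1). This step also appears in [4, Theorem 3.1]. ∎

Appendix B shows that, for $\mathsf{cap}_T$ and $B\ge2Tk$, a 1-pass estimator of the kind used in [3] meets this variance bound with expected cache size at most $\kappa_Tk$, where
$$\kappa_T=1+(1-1/T)\big(1-(1-1/T)^T\big).$$

| $T$ | 1 | 2 | 5 | 10 | $\to\infty$ |
|---|---|---|---|---|---|
| $\rho(\mathsf{cap}_T)$ | 1 | 1.333 | 1.487 | 1.535 | 1.582 |
| $\kappa_T$ | 1 | 1.375 | 1.538 | 1.586 | 1.632 |

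To compare the rows in one model, take streams of length at most $U$, take $k/\log U$ large, and let the space bound fail with probability $B^{-2}$. The upper bound then follows from Chernoff and union bounds. The lower bound survives because we may abort on overflow, using the slack in Theorem 1.1(b). We do not close this remaining gap for estimation.

## 4 Memoryless schemes

Without decrements, eviction removes the overhead for caps. Mark each element with probability $1-e^{-\tau}$, and cache a key while one of its last $T$ elements is marked. This is a form of the suffix counting in [1, 11]. It caches a key with probability $1-e^{-\tau\,\mathsf{cap}_T(w)}$, so (1) holds with at most $k$ keys in expectation. We now show that with decrements, no eviction rule helps.

Fix a number $J$ of steps. A *history* is a word $P\in\{+,-,0\}^j$ with $1\le j\le J$, where $0$ means no update. Its final frequency is $w(P)$. We write $P_{i..j}$ and $P_{<i}$ for subwords.

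A *scheme* $\sigma=(L_1,\dots,L_J)$ consists of sets $L_i$ of nonempty words of length at most $J-i+1$, each closed under taking nonempty prefixes. If the key is not held after step $i-1$, then it is held from step $i$ onward for as long as the word read since step $i$ lies in $L_i$. At the first step where this fails, the key is not held, and the scheme starts afresh at the next step.

Formally, the indicator $p_\sigma(P)$ that $\sigma$ *holds* $P$ satisfies $p_\sigma(\emptyset)=0$ and
$$p_\sigma(P)=\sum_{i=1}^{j}\big(1-p_\sigma(P_{<i})\big)\,\mathbf 1[P_{i..j}\in L_i],\qquad j=|P|.$$
At most one term is nonzero. Let $\mathcal C_J$ be the cone generated by the finitely many vectors $p_\sigma$.

**Lemma 4.1.** *Suppose $A_i(V)\in[0,1]$ does not increase when the word $V$ is extended. Then the vector defined by $p(\emptyset)=0$ and*
$$p(P)=\sum_{i=1}^{j}\big(1-p(P_{<i})\big)A_i(P_{i..j}),\qquad j=|P|, \tag{4}$$
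*is a convex combination of the vectors $p_\sigma$.*

*Proof.* Draw independent uniform $\xi_i\in[0,1]$, and let $L_i=\{V:\xi_i<A_i(V)\}$. The value $p_\sigma(P_{<i})$ depends only on $L_1,\dots,L_{i-1}$. Hence $\mathsf E\,p_\sigma$ satisfies (4). ∎

**Theorem 4.2.** *If $0<C<\rho(f)$, then for some $J$, no $p\in\mathcal C_J$ satisfies*
$$f(w(P))\le p(P)\le Cf(w(P))\qquad\text{for all histories }P. \tag{5}$$

*Proof.* Choose $W\ge2$ with $\rho_W(f)>C$. We will take $\epsilon$ small in terms of $f,C,W$, and then $J$ large. Suppose $p=\sum_\sigma\mu(\sigma)p_\sigma$ satisfies (5), and consider only schemes with $\mu(\sigma)>0$.

These schemes never hold a history of frequency $0$. If $V\in L_i$, the scheme therefore holds $0^{i-1}V$, and so $w(V)>0$. The same applies to the prefixes of $V$, so no clipping occurs in $V$. Thus

$(*)$ every nonempty prefix of a word in $L_i$ has positive signed sum.

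*An increment that rehearses its future.* Define
$$X_0=+,\qquad X_{r+1}=(X_r)^W(-)^{W-1}.$$
Each $X_r$ has signed sum $1$, and all its nonempty prefixes have positive sum. Consequently, every proper suffix has sum at most $0$. Also, $(X_r)^v$ is a prefix of $X_{r+1}$ for all $v\le W$.

For a set $I$ of $|X_r|$ steps, write $X_r$ on the steps of $I$, filling the gaps between $\min I$ and $\max I$ with zeros. Let $\Lambda_r(I)$ be the set of schemes for which this word lies in $L_{\min I}$. All these schemes hold one common history of frequency $1$, so $\mu(\Lambda_r(I))\le Cf(1)$.

Put $r_0=\lceil Cf(1)/\epsilon\rceil$ and $D=\lceil1/\epsilon\rceil$. For each $r\le r_0$, color $I$ by $\lfloor\mu(\Lambda_r(I))/\epsilon\rfloor$. Ramsey's theorem gives a set of $(D+1)|X_{r_0}|$ steps, and numbers $\lambda_r\in[0,Cf(1)]$, such that
$$\lambda_r\le\mu(\Lambda_r(I))<\lambda_r+\epsilon$$
for all $r\le r_0$ and all subsets $I$ of the appropriate size. By telescoping, some $r<r_0$ has $\lambda_r-\lambda_{r+1}\le\epsilon$. Fix this $r$.

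Cut the beginning of the Ramsey set into consecutive blocks $I_1,\dots,I_D$ of $|X_r|$ steps each. At least $|X_{r+1}|$ spare steps remain after them. Write $E_i=\Lambda_r(I_i)$.

For a set $\Gamma$ of $v$ block indices, $1\le v\le W$, let $P_\Gamma$ have $X_r$ on each of these blocks and zeros elsewhere, ending with the last of these blocks. Then $w(P_\Gamma)=v$. We claim that
$$p(P_\Gamma)\ \le\ \mu\Big(\bigcup_{i\in\Gamma}E_i\Big)\ \le\ p(P_\Gamma)+2W\epsilon. \tag{6}$$

*The first inequality.* Suppose $\sigma$ holds a prefix of $P_\Gamma$ that leaves no block of $\Gamma$ partly read. By $(*)$, its current run of held steps starts at a letter $+$, hence in some block $I_i$ with $i\in\Gamma$. Proper suffixes of $X_r$ have sum at most $0$, so the run starts at $\min I_i$. It covers the whole block, and so $\sigma\in E_i$ for a block completed within the prefix. Applying this to all of $P_\Gamma$ proves the first inequality.

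*The second inequality.* For $i\in\Gamma$, let $I_i'$ consist of the blocks of $\Gamma$ from $I_i$ onward, together with enough spare steps to reach size $|X_{r+1}|$. Let $E_i'=\Lambda_{r+1}(I_i')$. Prefix closure gives $E_i'\subseteq E_i$, and our choice of $r$ gives $\mu(E_i\setminus E_i')\le2\epsilon$.

Take $\sigma$ in the union, and let $i\in\Gamma$ be the first index with $\sigma\in E_i$. By the argument for the first inequality, $\sigma$ does not hold the prefix ending just before $I_i$. It therefore starts afresh at $\min I_i$. If $\sigma\in E_i'$, it then holds the key to the end of $P_\Gamma$. The remaining schemes have total mass at most $2W\epsilon$. This proves (6).

*The Bernstein function.* Let $y_\sigma$ be the fraction of indices $i\le D$ with $\sigma\in E_i$, and set
$$g(v)=\sum_\sigma\mu(\sigma)\big(1-(1-y_\sigma)^v\big).$$
Then $g\in\mathcal B$. Moreover, $g(v)$ is the expected mass of the union of $v$ sets $E_i$ chosen independently and uniformly.

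Let $v\le W$. If the chosen indices are distinct, (5) and (6) put this mass in $[f(v),\,Cf(v)+2W\epsilon]$. They fail to be distinct with probability at most $W^2\epsilon$, and the mass is always at most $WCf(1)$. Hence
$$f(v)-O(\epsilon)\le g(v)\le Cf(v)+O(\epsilon)\qquad(1\le v\le W),$$
with constants depending only on $f,C,W$. Rescaling $g$ gives $\rho_W(f)\le C+O(\epsilon)$, a contradiction for small $\epsilon$. ∎

We will use the dual form of the theorem.

**Corollary 4.3.** *If $0<C<\rho(f)$, there are $J$ and weights $a(P)>0$, $d(P)\ge0$ on histories such that*
$$\sum_Pa(P)f(w(P))=1,\qquad\sum_Pd(P)f(w(P))>C,$$
$$\sum_Pd(P)p(P)\le\sum_Pa(P)p(P)\quad\text{for all }p\in\mathcal C_J.$$

*Proof.* Farkas' lemma, applied to the infeasible system (5), gives $a,d\ge0$ that satisfy the last inequality and $\sum d(P)f(w(P))>C\sum a(P)f(w(P))$. Add a small positive constant to every $a(P)$, and scale both vectors. ∎

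## 5 Arbitrary streaming algorithms

An arbitrary algorithm may keep fingerprints of keys, remember keys it has evicted, or devote extra space to recent arrivals. Our streams defeat these three options as follows:

- Many irrelevant decrements make short fingerprints useless.
- Long delays make the algorithm forget evicted keys.
- A steady population of keys, mixed according to $a$, keeps the memory under load.

Fix $0<C<\rho(f)$. Choose $C'<\rho(f)$ and $0<\gamma<1$ with $(1-\gamma)^2C'>C$, and apply Corollary 4.3 to $C'$. In this section, constants in $O(\cdot)$ depend only on $f$ and these choices, and $c$ is chosen last.

Suppose that a sampler as in Theorem 1.1(b) uses fewer than $Ck\log U$ bits. Add the position in the stream to its state, and let $\omega$ denote all its randomness. For fixed $\omega$, it is a deterministic automaton with $s$-bit states, where
$$s\le(Ck+2)\log U=O(B^2).$$
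We may assume that every state outputs at most $\sqrt U$ keys.

Define time scales
$$u_1=B,\qquad v_j=(B+1)u_j,\qquad u_{j+1}=B^6v_j^3\qquad(1\le j\le J),$$
and parameters
$$R=Bu_{J+1},\quad R'=R+u_{J+1},\quad G=(BR')^2,\quad m=\lfloor U/G^2\rfloor,\quad\delta=\frac1{B^2R'}.$$
Each of $R'$, $G$, $U/m$ and $1/\delta$ is at most $B^{O(1)}$.

### 5.1 The keys held by a state

To *reset* a key is to decrement it $J$ times. A *tick* draws independent uniform keys $Y_1,\dots,Y_m$ and resets them in order. To *plant* $x$ in a tick is to replace a uniformly chosen entry of this list by $x$.

Fix $\omega$. Let $\nu_q$ be the distribution of the state after a tick that starts in state $q$. Let $\nu_{q,x}$ be the same distribution with $x$ planted. Define
$$K(q)=\{x:\ d_{TV}(\nu_{q,x},\nu_q)>\delta\}.$$
These are the keys whose reset the algorithm could notice. We treat them as the keys held in state $q$.

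**Lemma 5.1.** *For independent uniform keys $x_0,\dots,x_{R'-1}$,*
$$\mathsf E\Big[\max_q\big|\{b:x_b\in K(q)\}\big|\Big]\le\frac{Ck+4}{1-\gamma}.$$

*Proof.* Let $F$ be the state after an unplanted tick from $q$. Convexity of relative entropy and independence of the $Y_i$ give
$$\frac1U\sum_xD_{KL}(\nu_{q,x}\,\|\,\nu_q)\le\frac1m\sum_i\mathsf I(Y_i;F)\le\frac sm.$$
By Pinsker's inequality, $|K(q)|\le sU/(m\delta^2)\le B^{O(1)}$. For large $c$, it follows that $R'|K(q)|\le U^\gamma$.

Let $n=\lceil(s+\log U)/((1-\gamma)\log U)\rceil$. For a fixed $q$, the count in the lemma reaches $n$ with probability at most
$$(R'|K(q)|/U)^n\le2^{-s}/U.$$
So, except with probability $1/U$, all counts are at most $n-1\le(Ck+3)/(1-\gamma)$. The exception adds at most $R'/U\le1$ to the expectation. ∎

### 5.2 The hard streams

A stream has rounds $0,\dots,R'-1$. In each round $b$, an independent *record* is born, with the following parts.

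- Its *key* $x_b$ is uniform.
- Its *type*, independent of the key, is the history $P$ with probability
$$\pi_P=2(1-\gamma)a(P)/u_{|P|}.$$
With the remaining probability, which is $1-O(1/B)\ge1/2$, it is *null* and does nothing.
- Its $j$th *window* consists of rounds $b+u_j,\dots,b+v_j-1$. Each round will have $G$ ticks, so this window has $N_j=GBu_j$ ticks. A record of type $P$ *expires* at an independent uniform tick of its window number $|P|$.

A record of type $P$ emits $(x_b,P_i)$ at the start of round $b+u_i$, for each $i\le|P|$ with $P_i\ne0$. Within a round, these elements appear in order of birth and are followed by $G$ ticks. Events scheduled after the last round are omitted.

Let $Z_t$ comprise the record born in round $t$, together with the lists and planting positions of that round's ticks. The $Z_t$ are independent. We use two rules for planting.

- In an *actual run*, each tick plants the key of the earliest-born record expiring at that tick, if there is one.
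- A *filtered run* does the same, but ignores expiring records whose key is outside $K(q)$, where $q$ is the state at the start of the tick.

The stream of an actual run is independent of $\omega$. Filtered runs are only a tool for the analysis.

Finally, a run *tagged with $(b,P)$*, where $0\le b<R$, makes record $b$ emit the letters of $P$ and never expire. Its originally drawn type and expiry are ignored.

**Lemma 5.2.** *In the filtered run tagged with $(b,P)$,*
$$\Pr[x_b\in S]\ge\frac{\tau f(w(P))}{1+\tau f(J)}-O(B^{-2}).$$

*Proof.* Start with the actual tagged run. The probability that two record keys coincide, that a record key occurs in an unplanted list, or that two expiries coincide is at most
$$\frac{R'^2}U+\frac{R'^2Gm}U+\frac{R'^2}G=O(B^{-2}).$$
Outside these events, each key of a non-null record follows its history and is set to zero at its expiry. All other keys stay inactive. Frequencies are at most $J$, and the length is at most $JR'(1+Gm)\le U$.

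Fix a round $t$. Charge an untagged record of type $V$, with $|V|=j$, as follows. Charge $f(J)$ if its age is between $0$ and $u_j$. Charge $f(w(V))$ if it is older and has not expired before round $t$. Otherwise charge $0$.

These charges bound the records' contributions throughout the round. They are independent, each is at most $f(J)$, and their expected sum is at most
$$\sum_V\pi_V\Big((u_{|V|}+1)f(J)+\frac{Bu_{|V|}}2f(w(V))\Big)=(1-\gamma)B+O(1).$$
The tagged record adds at most $f(J)$. By Chernoff's bound, the total exceeds $B$ in some round with probability at most $R'e^{-\Omega(B)}=O(B^{-2})$.

The sampler's guarantee therefore applies to the stream with probability $1-O(B^{-2})$, and the final frequency of $x_b$ is then $w(P)$. This proves the inequality for the actual run.

Now condition on $\omega$ and on all records, with distinct expiries. In both runs the states form Markov chains. Their transitions differ only at a tick where a key outside $K(q)$ expires, and there by at most $\delta$ in total variation. There are at most $R'$ expiries. So the runs can be coupled to agree with probability at least $1-R'\delta=1-B^{-2}$. ∎

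From now on, all runs are filtered and $b$ is uniform in $\{0,\dots,R-1\}$.

In each window $j$ of record $b$, choose an independent *checkpoint*. It is the $i$th tick of the window with probability
$$\theta_j(i)=\frac{2(N_j-i+1)}{N_j(N_j+1)}\le\frac2{N_j}.$$
The tagged key is *on at $j$* if it belongs to $K(q)$ at the start of that tick, and *off at $j$* otherwise. Write $\Pr_P$ and $\mathsf E_P$ for the run tagged with $(b,P)$, and let
$$p(P)=\Pr\nolimits_P[\text{on at }|P|].$$

**Lemma 5.3.** $\displaystyle B\sum_Pa(P)p(P)\le\Big(1+\frac1B\Big)\frac{Ck+4}{(1-\gamma)^2}.$

*Proof.* In the untagged run, count the pairs of a tick and a record whose key is held at the start of that tick. By Lemma 5.1, the expected count is at most $R'G(Ck+4)/(1-\gamma)$.

Fix a birth round below $R$ and a history $P$ of length $j$. The probability that this record has type $P$ and does not expire before the $i$th tick of window $j$ is
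$$\pi_P\frac{N_j-i+1}{N_j}\ge\pi_P\frac{N_j}2\theta_j(i)=(1-\gamma)GB\,a(P)\theta_j(i).$$
On this event, the untagged and tagged runs agree up to the start of that tick. The event is independent of the tagged run. Summing over birth rounds, $P$ and $i$ shows that the expected count is at least $R(1-\gamma)GB\sum_Pa(P)p(P)$. Finally, $R'/R=1+1/B$. ∎

### 5.3 Forgetting

Let the *configuration* $\Sigma_t$ consist of the state at the start of round $t$ and the list of non-null records that were born earlier and have not yet expired. A tagged record is excluded from the list. A record leaves the list at its expiry even if filtering ignores it. In an untagged run, $\Sigma_{t+1}$ is determined by $\omega$, $\Sigma_t$ and $Z_t$.

Put $h=(\omega,b,Z_{<b},x_b)$. This variable will play the role of the hash value of the tagged key.

For $1\le j\le J$, let $\eta_j$ be the distribution of $\Sigma_{b+u_{j+1}}$ in the untagged run, conditioned on $(\omega,b,Z_{<b})$. Note that $\eta_j$ does not depend on $x_b$. The next lemma says that a key that is off at $j$ leaves almost no trace by the time its next letter is due.

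**Lemma 5.4.** *Let $|P|=j$ and $\Sigma^*=\Sigma_{b+u_{j+1}}$. For any function $\phi(h,\Sigma)\in[0,1]$, put $\bar\phi(h)=\int\phi(h,\Sigma)\,d\eta_j(\Sigma)$. Then*
$$\mathsf E\,\Big|\,\mathsf E_P\big[\mathbf 1[\text{off at }j]\,\phi(h,\Sigma^*)\mid h\big]-\Pr\nolimits_P[\text{off at }j\mid h]\,\bar\phi(h)\Big|=O(B^{-2}), \tag{7}$$
$$\mathsf E\,\Big|\,\mathsf E_{0^j}[\phi(h,\Sigma^*)\mid h]-\bar\phi(h)\Big|=O(B^{-2}). \tag{8}$$

*Proof.* We work in the untagged run, and first fix $\omega$. The list in $\Sigma_t$ has expected length at most $\sum_V\pi_Vv_{|V|}=O(B)$. Each entry takes $O(\log U)$ bits. Hence
$$\mathsf H(\Sigma_t)\le s+O(B\log U)=O(B^2).$$

Write $u=u_{j+1}$ and $v=v_j$, so that $v$ divides $u$ and $u$ divides $R$. Partition $\{0,\dots,R-1\}$ into progressions $\{t_0,t_0+v,\dots,t_0+u-v\}$. Summing over $t$ in one progression gives
$$\sum_t\mathsf I(\Sigma_{t+u};Z_{[t,t+v)}\mid Z_{<t})\le\sum_t\mathsf I(\Sigma_{t_0+u};Z_{[t,t+v)}\mid Z_{<t})\le\mathsf H(\Sigma_{t_0+u}).$$
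The first inequality is data processing: we have $t+v\le t_0+u\le t+u$, and $\Sigma_{t+u}$ is obtained from $\Sigma_{t_0+u}$ using fresh randomness. The second is the chain rule.

Averaging over $\omega$ and $b$ yields
$$\mathsf I(\Sigma^*;Z_{[b,b+v)}\mid\omega,b,Z_{<b})=O(B^2v/u)=O(B^{-4}v^{-2}).$$
Since $x_b$ is part of $Z_b$, Pinsker's and Jensen's inequalities give
$$\mathsf E\,\big|\,\mathsf E[\phi(h,\Sigma^*)\mid h,Z_{[b,b+v)}]-\bar\phi(h)\big|=O(B^{-2}/v).$$
Consequently, every weight $\psi=\psi(h,Z_{[b,b+v)})$ with $0\le\psi\le O(v)$ satisfies
$$\mathsf E\,\big|\,\mathsf E[\psi\,\phi(h,\Sigma^*)\mid h]-\mathsf E[\psi\mid h]\,\bar\phi(h)\big|=O(B^{-2}). \tag{9}$$

For (7), set $\psi=N_j\theta_j(i)/\pi_P$ if record $b$ has type $P$, expires at the $i$th tick of window $j$, and has a key that is not held at the start of that tick. Otherwise set $\psi=0$. This weight is determined by $h$ and $Z_{[b,b+v)}$, and it is at most $2/\pi_P=O(v)$.

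When $\psi>0$, filtering ignores the expiry. The untagged run then has exactly the same states as the tagged run, and the same $\Sigma^*$. The factor $N_j\theta_j(i)/\pi_P$ converts the distribution of the type and expiry into that of the checkpoint. Thus (9) becomes (7).

For (8), take $\psi=\mathbf 1[\text{record }b\text{ is null}]/\Pr[\text{null}]\le2$. A null record gives the same run as the tag $0^j$. ∎

### 5.4 Extracting a memoryless scheme

**Lemma 5.5.** *There is $\tilde p\in\mathcal C_J$ with $|p(P)-\tilde p(P)|=O(B^{-2})$ for all histories $P$.*

*Proof.* Define $p_h(P)=\Pr_P[\text{on at }|P|\mid h]$, with $p_h(\emptyset)=0$, and
$$A_{h,i}(V)=\Pr\nolimits_{0^{i-1}V}[\text{on at all of }i,\dots,i+|V|-1\mid h].$$
Letters after the $j$th cannot affect the first $j$ checkpoints. So $A_{h,i}$ does not increase under extension.

Let $|P|=j$, and regard the key as off at $0$. Splitting according to the last checkpoint at which it is off gives
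$$p_h(P)=\sum_{i=1}^j\Pr\nolimits_P[\text{off at }i-1,\text{ on at all of }i,\dots,j\mid h].$$
The first term is $A_{h,1}(P)$.

For $i\ge2$, restart the tagged run at round $b+u_i$ from a configuration $\Sigma$, with remaining letters $P_{i..j}$ and fresh randomness for the remaining rounds and checkpoints. Let $\phi(h,\Sigma)$ be the probability that the key is on at all of $i,\dots,j$. This function is the same for the tags $P$ and $0^{i-1}P_{i..j}$.

Apply Lemma 5.4 to $P_{<i}$. By (7), the $i$th term is $(1-p_h(P_{<i}))\bar\phi(h)$. By (8), $\bar\phi(h)$ is $A_{h,i}(P_{i..j})$. Both statements hold up to an error of mean absolute value $O(B^{-2})$. So $p_h$ satisfies (4) up to such an error.

Let $\tilde p_h$ be the exact solution of (4) for the array $A_{h,i}$. Since $J$ is constant, induction on $|P|$ gives $\mathsf E|p_h(P)-\tilde p_h(P)|=O(B^{-2})$. By Lemma 4.1, $\tilde p=\mathsf E\,\tilde p_h$ lies in $\mathcal C_J$. ∎

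**Lemma 5.6.** *For every history $P$,*
$$p(P)\ge\frac{\tau f(w(P))}{1+\tau f(J)}-O(B^{-2}).$$

*Proof.* Let $j=|P|$. Let $\phi(h,\Sigma)$ be the probability that $x_b$ is output when the run restarts from $\Sigma$ at round $b+u_{j+1}$.

The tagged record emits nothing further. So if $\Sigma$ is drawn from $\eta_j$, the output is independent of $x_b$ given $(\omega,b,Z_{<b})$. Under this conditioning, $x_b$ is uniform. Hence $\mathsf E\,\bar\phi(h)\le\sqrt U/U\le B^{-2}$.

By (7), $\Pr_P[\text{off at }j,\ x_b\in S]=O(B^{-2})$. Therefore $\Pr_P[x_b\in S]\le p(P)+O(B^{-2})$, and Lemma 5.2 completes the proof. ∎

*Proof of Theorem 1.1(b).* Lemma 5.5, Corollary 4.3 and Lemma 5.6 give
$$\sum_Pa(P)p(P)\ \ge\ \sum_Pd(P)p(P)-O(B^{-2})\ \ge\ \frac{C'\tau}{1+\tau f(J)}-O(B^{-2}).$$
Combine this with Lemma 5.3, divide by $\tau=k/B$, and use (3):
$$\Big(1+\frac1c\Big)\frac{C+4/c}{(1-\gamma)^2}\ \ge\ \frac{C'}{1+f(J)/c}-O(1/c).$$
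For large $c$, this contradicts $(1-\gamma)^2C'>C$. ∎

## 6 Related Work

Cohen [3] introduced capped Sample and Hold for positive updates. When the sampling cap equals the query cap, she proved variance overhead at most $e/(e-1)$ if a second pass supplies exact frequencies, and at most $(2e-1)/(e-1)$ in one pass. Our $k$-sampler corresponds to the first of those two passes, with the threshold given in advance. Bernstein statistics were subsequently treated by Cohen [5], Cohen and Geri [8], and Pettie and Wang [15]. These works give algorithms, and they do not rule out smaller constants for other algorithms. The $e/(e-1)$ approximation of concave functions in Lemma 2.1 is known from [5, 8].

Sampling with negative updates goes back to Gemulla, Lehner and Haas [10] and to Cohen, Cormode and Duffield [7]. For the related model with resets, Cohen, Gribelyuk, Nelson and Stemmer [9] give adaptively robust sketches for Bernstein statistics, with error relative to the peak.

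The closest lower bounds we know are those of Pavan et al. [14] and Lin et al. [13]. The latter prove that estimating $F_p$, $0\le p\le2$, to relative error $\epsilon$ takes $\Omega(\epsilon^{-2}(1-\alpha)^{-1}\log U)$ bits when resets remove at most an $\alpha$ fraction of the moment. As in their reductions, we hide the relevant resets among many irrelevant ones. Their bounds have unspecified constants, so they do not separate caps from Distinct or Sum.

Section 5 is in the spirit of the reduction from turnstile algorithms to linear sketches by Li, Nguyen and Woodruff [12]. The first step of Lemma 5.1 is the usual information argument for indexing, and Lemma 5.4 uses the chain rule as in information complexity [2]. Using Ramsey's theorem to make an arbitrary strategy depend only on relative order follows Yao [16]. For bounds on *composable* sampling sketches, a different restriction from ours, see [6].

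### Conclusion

With clipped negative updates and long keys, one family of algorithms attains the optimal leading constant for every non-decreasing frequency function: hash each key to a rate, and run Sample and Hold at that rate. The constant is the distance to the Bernstein functions.

We leave open the exact constant for unbiased 1-pass estimation of caps, where our bounds differ by about three percent for large $T$. We also do not know how short the keys can be before the lower bound fails.

## Appendix A: Distance to the Bernstein functions

We prove Lemma 2.1.

*Compactness.* Clearly $\rho_W(f)\le\rho(f)$. Suppose $C=\sup_W\rho_W(f)$ is finite. For each $W$, choose a measure $\nu_W$ whose function lies between $f$ and $(C+1/W)f$ on $\{1,\dots,W\}$. Its total mass is the value of that function at $1$, which is at most $(C+1)f(1)$. Some subsequence therefore converges weakly on $[0,1]$. The integrands in (2) are continuous, so the limit satisfies $f\le g\le Cf$ everywhere.

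*Caps.* The function $g_T(w)=T(1-(1-1/T)^w)$ belongs to $\mathcal B$ and is at most $\mathsf{cap}_T$. It is concave and non-decreasing, so it is at least $(1-(1-1/T)^T)\,\mathsf{cap}_T$. This gives the upper bound on $\rho(\mathsf{cap}_T)$.

Conversely, suppose $\mathsf{cap}_T\le g\le C\,\mathsf{cap}_T$ with $g\in\mathcal B$. Since $g$ is bounded, $\nu(\{1\})=0$. Thus $g(w)=\int(1-z^w)\,d\mu(z)$, where $d\mu=d\nu/(1-z)$ has total mass $\lim_wg(w)\le CT$. Add an atom at $z=1$ to make the mass exactly $CT$, which does not change $g$.

Under $\mu/(CT)$, the mean of $z$ is $1-g(1)/(CT)\ge1-1/T$. Jensen's inequality gives
$$T\le g(T)\le CT\big(1-(1-1/T)^T\big),$$
which is the matching lower bound.

*Concave functions.* A concave non-decreasing $f$ is a nonnegative combination of $w$ and the caps, with coefficients summing to $f(1)$. Approximate each term separately, using $(1-1/T)^T\le1/e$. ∎

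## Appendix B: 1-pass variance for caps

Let $f=\mathsf{cap}_T$, $z=1-1/T$ and $r=\kappa_TT\tau\le1$. Run Algorithm 1 without a cache limit, taking $z_x=z$ with probability $r$ and $z_x=1$ otherwise. The expected cache size is
$$\sum_xr(1-z^{w_x})\le rB/T=\kappa_Tk.$$

By the stack description, a key of frequency $w$ has count $j\in\{1,\dots,w\}$ with probability $r(1-z)z^{w-j}$. Assign it the estimate
$$\beta_j=\frac{f(j)-zf(j-1)}{r(1-z)},$$
and assign $0$ to uncached keys. The expectation telescopes to $f(w)$. The identity
$$\frac{(s-zt)^2}{1-z}=s^2-zt^2+\frac{z(s-t)^2}{1-z}$$
gives, by a second telescoping,
$$r\,\mathsf E[\beta^2]=f(w)^2+(T-1)\sum_{j=1}^{\min\{w,T\}}z^{w-j}.$$

For $1\le w\le T$, the right side divided by $w$ equals
$$w+T(T-1)\int_z^1t^{w-1}\,dt.$$
This is convex in $w$, with value $T$ at $w=1$ and $\kappa_TT$ at $w=T$. For $w>T$, the second moment is at most its value at $T$. Hence, for all $w$,
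$$\mathsf E[\beta^2]\le\frac{\kappa_TT}r\,f(w)=\frac{f(w)}\tau.$$
Estimates for different keys are independent, so the estimate of $Q(f,H)$ has variance at most $Q(f,H)B/k$. ∎
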